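# Computing by Cancellation: Inequalities between Two-Variable Model Counts on Ordered Domains Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Skolemization for weighted first-order model counting is correct because unwanted models cancel. We show that on a linearly ordered domain, the same cancellation can run counter machines, using two logical variables and one Skolem predicate. Consider unweighted two-variable sentences with a linear order and its successor, whose models can be counted in time polynomial in the domain size. We prove that it is undecidable whether one such sentence has at least as many models as another on every domain. Deciding whether they always have the same number of models is Ackermann-hard. With one negative weight, or with counting quantifiers, the large-domain probability of a query cannot be approximated, even when it is known to converge to 0 or to 1. Finally, adding two "between" relations keeps counting polynomial but makes equality of counts undecidable. Whether equality is decidable without them remains open.

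## 1 Introduction

Weighted first-order model counting (WFOMC) sums the weights of the models of a sentence over a finite domain. It underlies exact inference in Markov logic networks and probabilistic logic programs. A class of theories is *domain-liftable* when, for each fixed theory, the sum can be computed in time polynomial in the domain size.

Van den Broeck, Meert, and Darwiche (2014) showed how to remove existential quantifiers from such problems. Their transformation admits extra models and introduces a *Skolem predicate* with weights 1 and −1, so that the extra models cancel. It established liftability for all of two-variable logic. Liftability has since been extended to counting quantifiers (Kuželka 2021), and to a linear order with its successor (Tóth and Kuželka 2023; Tóth et al. 2026). The ordered fragment now serves as a target language for combinatorial problem solving (Wang et al. 2026).

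These algorithms handle one domain size at a time. Many questions about a first-order model concern all sizes at once. A transformation is *sound*, in the sense used for Skolemization, when it preserves the count on every domain. A lifted upper bound must likewise hold on every domain. A modeler may also want to know how a probability behaves as the population grows (Poole et al. 2014). For full first-order logic such questions are undecidable, because satisfiability already is. For two-variable logic with an order, satisfiability is decidable and each count is easy to compute, so one might expect them to be manageable.

The main contribution of this paper is to show that they are not. Cancellation can enforce that a counter never becomes negative, with no counting quantifiers or cardinality constraints. This has three consequences.

First, soundness is Ackermann-hard for unweighted two-variable sentences with order and successor (Theorem 4). In particular, no primitive recursive function bounds the smallest domain on which two counts differ.

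Second, inequalities between such counts are undecidable (Theorem 5). If one negative weight or counting quantifiers are allowed, no algorithm can even separate queries whose probability tends to 0 from those whose probability tends to 1.

Third, soundness itself becomes undecidable once a sentence can ask whether an element carrying one of two marks lies between $x$ and $y$. This extension is still domain-liftable (Theorem 6).

## 2 Weighted Model Counting on Ordered Domains

### 2.1 Background

Sentences are function-free and constant-free. They use two variables $x,y$, equality, and predicates of arity at most two. Counting quantifiers $\exists^{=k}$ and $\exists^{\le k}$ are allowed only where stated.

The domain is $[n]=\{1,\dots,n\}$ with $n\ge1$, and $<$ is its usual order. Treating the order as an axiom would multiply every count by $n!$ and change none of our results. Where stated, we also allow the following built-in relations.

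- The *successor* relation $\mathrm{Succ}(x,y)$ holds when $y=x+1$.
- The *between* relation $\mathrm{Bet}_i(x,y)$, for $i=1,2$, holds when some element strictly between $x$ and $y$ satisfies a designated unary predicate $M_i$.

### 2.2 Definitions

**Definition 1.** An *ordered theory* $T=(\Delta,w,\bar w)$ consists of a sentence $\Delta$ and rational weights $w(P),\bar w(P)$ for each predicate $P$ that is not built in. A model's weight is the product of $w(P)$ over true ground atoms and $\bar w(P)$ over false ones. We write $Z_T(n)$ for the total weight of the models on $[n]$. For a sentence $\phi$, we put
$$\Pr\nolimits_n(\phi)=Z_{T\wedge\phi}(n)/Z_T(n).$$

A theory is *unweighted* when all weights are 1. Its count is then written $\#\Delta(n)$.

A theory is *signed* when $\Delta$ has the form $\forall x\forall y\,\psi$ with $\psi$ quantifier-free, and all weights are 1 except that $\bar w(S)=-1$ for one unary predicate $S$. This is the form that Skolemization produces, with a single Skolem predicate.

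**Definition 2.** Given theories $T$ and $T'$, the *identity problem* asks whether $Z_T(n)=Z_{T'}(n)$ for all $n$. The *inequality problem* asks whether $Z_T(n)\ge Z_{T'}(n)$ for all $n$.

The identity problem asks exactly whether rewriting $T$ into $T'$ is sound. Both problems lie in $\Pi^0_1$, since each count is computable.

## 3 Computing by Cancellation

### 3.1 Motivation

On an ordered domain, unary predicates spell a word. Suppose that its letters increment and decrement a counter, and let $p(x)$ be the counter value before position $x$. A two-variable formula has no access to $p(x)$.

The *weight* $2^{p(x)}$ is accessible, however. It is a product over the earlier positions $y$, with a factor $2$ for each increment and $1/2$ for each decrement. A Skolem predicate then lets us subtract 1. The resulting weight $2^{p(x)}-1$ vanishes exactly when the counter is zero.

### 3.2 Algorithm

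We first fix a convenient language for such weights. Let $u=u_1\cdots u_n$ be a word over a finite alphabet.

**Definition 3.** A *position count* is an expression $t(x)=\sum_{y\in[n]}e(x,y)$, where the integer $e(x,y)$ depends only on the letter $u_y$ and on whether $y<x$, $y=x$ or $y>x$. A *word program* assigns to each letter $a$ a *factor*
$$F_a(x)=\sum_s \epsilon_{a,s}\,2^{t_{a,s}(x)},$$
where $s$ ranges over a finite set, $\epsilon_{a,s}=\pm1$, and each $t_{a,s}$ is a position count. The weight of a word is $W(u)=\prod_x F_{u_x}(x)$.

When between relations are allowed, the program also specifies which letters satisfy each $M_i$, and $e(x,y)$ may depend on $\mathrm{Bet}_1(x,y)$ and $\mathrm{Bet}_2(x,y)$.

Integer constants are position counts, through the term $y=x$. Position counts are closed under addition, so factors are closed under multiplication.

**Proposition 1.** *Take a word program whose integers $e(x,y)$ lie in $[-K,K]$. In time polynomial in $K$ and the size of the program, one can construct a signed theory in which every model spells a word, and the models that spell a word $u$ of length $n$ have total weight $2^{Kn^2}W(u)$. The theory does not use successor, and uses between relations only if the program does.*

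*Proof.* Introduce a unary predicate $C_{a,s}$ for each summand, and require every element to satisfy exactly one of them. These predicates determine the letter at each position, and with it any predicates $M_i$. Require $S(x)$ to be false exactly when the summand chosen at $x$ has sign $-1$.

Next, introduce binary predicates $R_1,\dots,R_{2K}$ and require
$$\forall x\forall y,\quad C_{a,s}(x)\wedge R_j(x,y)\;\Rightarrow\; j\le K+e_{a,s}(x,y).$$
The right-hand side abbreviates a quantifier-free formula, because $e_{a,s}(x,y)$ is given by a finite table.

Fix the word and the chosen summands. The atoms $R_j(x,y)$ for one ordered pair $(x,y)$ have $2^{K+e_{a,s}(x,y)}$ allowed assignments, independently of all other pairs. Position $x$ therefore contributes $\epsilon_{a,s}2^{Kn+t_{a,s}(x)}$. Summing over the summand at each position gives $2^{Kn^2}W(u)$. ∎

The basic building block of our programs is the following.

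**Definition 4.** Suppose that each letter $a$ consumes $\mathrm{pre}(a)\in\{0,1\}$ tokens and produces $\mathrm{post}(a)\in\{0,1\}$ tokens. For an initial value $b\in\{0,1\}$, let
$$p(x)=b+\sum_{y<x}\big(\mathrm{post}(u_y)-\mathrm{pre}(u_y)\big).$$
The *left guard* gives the factor $2^{p(x)}-1$ to every letter with $\mathrm{pre}=1$. The *right guard* is its mirror image: the word is read from right to left, and pre and post are exchanged.

**Lemma 2.** *The product of the left guard factors is positive if $p(x)\ge\mathrm{pre}(u_x)$ for all $x$, and zero otherwise. For $b=0$, the product of both guards is positive if this condition holds and the word produces as many tokens as it consumes. Otherwise it is zero.*

*Proof.* If the condition holds, every left factor is at least 1. Otherwise, let $x$ be the first position where it fails. Then $p(x)\ge0$, since either $x=1$ or the condition held at $x-1$. Hence $p(x)=0$ and $\mathrm{pre}(u_x)=1$, and the factor at $x$ is zero.

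Now let $b=0$. A nonzero left product implies that the word produces at least as many tokens as it consumes. By symmetry, a nonzero right product implies the reverse inequality. Conversely, suppose the left condition holds and the totals agree. The right exponent at $x$ is then
$$\sum_{y>x}\big(\mathrm{pre}(u_y)-\mathrm{post}(u_y)\big)=p(x)-\mathrm{pre}(u_x)+\mathrm{post}(u_x)\ge\mathrm{post}(u_x),$$
so the right product is positive too. ∎

### 3.3 Intuition

The sentence of Proposition 1 does not forbid any word. A word that decrements an empty counter has many models. At the first offending position, however, the two choices for the guard admit equally many assignments to the binary predicates, and they carry opposite signs. The word is thus logically possible but has total weight zero.

### 3.4 Examples

Take an increment letter $+$ and a decrement letter $-$, with both guards and $b=0$. Among the words of length four, ${+}{-}{+}{-}$ has weight $1$ and ${+}{+}{-}{-}$ has weight $9$. The word ${+}{-}{-}{+}$ is removed by the left guard at position 3. The word ${+}{+}{+}{-}$ is removed by the right guard at position 2. In general, exactly the well-bracketed words survive.

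Guards can also enforce finite control. Let the letters be the edges of a directed graph with distinguished states $q_0$ and $q_f$. For each state $q$, say that an edge consumes a $q$-token if it leaves $q$, and produces one if it enters $q$. Use the left guard for every $q$, with $b=1$ for $q_0$ and $b=0$ for the other states.

If $u_1\cdots u_{x-1}$ is a path from $q_0$ to $q'$, the value $p(x)$ is 1 for $q'$ and 0 for every other state. The factor at $x$ is therefore 1 if $u_x$ continues the path, and 0 otherwise. Add the corresponding right guards, with $b=1$ for $q_f$ only. We call all these factors the *control guards*. Their product is 1 on paths from $q_0$ to $q_f$ and 0 on all other nonempty words. Each letter receives two of them.

### 3.5 Properties

With the successor relation, the negative weight can be replaced by one final subtraction.

**Proposition 3.** *From a signed theory $T$, one can construct in polynomial time unweighted two-variable sentences $\Delta^*$ and $\mathrm{Even}$, using successor, such that for every sentence $\phi$ over the predicates of $T$,*
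$$Z_{T\wedge\phi}(n)=\#(\Delta^*\wedge\phi\wedge\mathrm{Even})(n)-\#(\Delta^*\wedge\phi\wedge\neg\mathrm{Even})(n).$$

*Proof.* The first and last elements are definable from $<$ with two variables. Let $\Delta^*$ extend the sentence of $T$ with a new predicate $\mathrm{Odd}$ and the formulas
$$\forall x,\ \mathrm{First}(x)\Rightarrow(\mathrm{Odd}(x)\Leftrightarrow\neg S(x)),$$
$$\forall x\forall y,\ \mathrm{Succ}(x,y)\Rightarrow\big(\mathrm{Odd}(y)\Leftrightarrow(\mathrm{Odd}(x)\Leftrightarrow S(y))\big).$$
Every model of $T$ has exactly one extension to $\Delta^*$. In it, $\mathrm{Odd}(x)$ records the parity of the number of elements up to $x$ that falsify $S$. Let $\mathrm{Even}$ be $\forall x,\ \mathrm{Last}(x)\Rightarrow\neg\mathrm{Odd}(x)$. It holds exactly in the extensions of the models of weight $+1$. ∎

## 4 Encodings of Counter Machines

### 4.1 Representation

A *counter system* has finitely many states, including distinct states $q_0$ and $q_f$, and finitely many counters, all initially zero. Each transition is labeled $\mathrm{inc}_i$, $\mathrm{dec}_i$, $\mathrm{zero}_i$ or $\mathrm{nop}$. The first two change counter $i$ by $+1$ and $-1$. The last two change nothing.

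A *lax run* is a path from $q_0$ to $q_f$ along which no counter becomes negative. A *run* is a lax run that takes $\mathrm{zero}_i$ only when counter $i$ is zero.

We use two known results.

- A system without zero tests is a *vector addition system with states* (VASS). Deciding whether a VASS has a run that ends with all counters zero is Ackermann-hard. In particular, it has no primitive recursive algorithm (Czerwiński and Orlikowski 2021; Leroux 2021).
- A *Minsky machine* has two counters. The state $q_f$ has no outgoing transition. Every other state has either one, labeled $\mathrm{inc}_i$ or $\mathrm{nop}$, or two, labeled $\mathrm{dec}_i$ and $\mathrm{zero}_i$ for the same $i$. The machine *halts* if it has a run. Non-halting is $\Pi^0_1$-complete (Minsky 1967).

### 4.2 Machines without Zero Tests

**Theorem 4 (Identities).**

*(a) From a VASS one can construct in polynomial time a signed theory $T$, without successor, with the following property. The count $Z_T(n)$ is positive if there is a run of length $n$ that ends with all counters zero, and it is zero otherwise.*

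*(b) The identity problem is Ackermann-hard for signed theories without successor. It is also Ackermann-hard for unweighted two-variable sentences with order and successor.*

The encoding combines the control guards with both guards for every counter. The proof is in Appendix A.

For comparison, finite satisfiability of two-variable logic with one linear order is NEXPTIME-complete (Otto 2001). With positive weights, this is the cost of deciding whether some count is nonzero. One Skolem predicate pushes that cost beyond every primitive recursive bound.

### 4.3 Approximate Zero Tests

A guard certifies that a counter is nonzero. It cannot certify, in the middle of a run, that a counter is zero. We address this by letting the machine wait.

After each claimed zero test, the word may contain any number of *wait* letters, each with weight $2^{-p(x)}$. If the claim is true, waiting is free. If it is false, the total weight of all waiting times is at most 2. A false claim thus deprives the run of one place to wait. On a domain of size $n$, this costs a fixed lax run a factor of order $n$.

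Long runs with errors could still outweigh short correct ones. We prevent this with a penalty whose exponent is quadratic in the number of transitions, which is again a two-variable weight.

**Theorem 5 (Inequalities and Limits).**

*(a) From a Minsky machine one can construct a signed theory, without successor, that contains a nullary predicate $Q$. Every word has nonnegative total weight, and $Z_T(n)>0$ for all $n$. If the machine halts, then $\Pr_n(Q)\to1$. If it does not, then $\Pr_n(Q)\le1/3$ for all $n$, and $\Pr_n(Q)\to0$.*

*(b) The inequality problem is $\Pi^0_1$-complete, and hence undecidable, for unweighted two-variable sentences with order and successor. It remains undecidable if the inequality is required only for all sufficiently large $n$.*

*(c) Statement (a) also holds with an unweighted two-variable sentence that uses order, successor and counting quantifiers, in place of the signed theory.*

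The proof is in Appendix B.

### 4.4 Exact Zero Tests

Waiting makes erroneous runs negligible, but their weight never reaches zero. It therefore says nothing about identities. Between relations close this gap, because they let a guard restart at every zero test.

**Theorem 6 (Between Relations).** *Consider two-variable logic with order, successor and two between relations.*

*(a) For each fixed theory, $Z_T(n)$ is computable in time polynomial in $n$.*

*(b) The identity problem is $\Pi^0_1$-complete, even for unweighted sentences.*

The proof is in Appendix C.

## 5 Implications for Lifted Inference

A common way to check a rewriting is to compare counts on small domains. On ordered domains, this cannot be turned into a feasible complete test.

**Corollary 7.** *There is no primitive recursive function $N$ with the following property: any two unweighted two-variable sentences with order and successor, of size at most $s$, whose counts agree for $n\le N(s)$ have equal counts for all $n$.*

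*Proof.* Enumerating the models up to size $N(s)$ would solve the identity problem in primitive recursive time, contradicting Theorem 4. ∎

One might instead look for a calculus of cancellation and rewriting rules.

**Corollary 8.** *No recursively enumerable proof system derives exactly the valid inequalities between counts of unweighted two-variable sentences with order and successor. With two between relations, the same holds for identities.*

*Proof.* By Theorems 5 and 6, these sets are $\Pi^0_1$-complete, so they are not recursively enumerable. ∎

The results also reach theories with no built-in order. An *acyclicity axiom* requires one binary predicate to form a directed acyclic graph. Two-variable logic with counting quantifiers remains liftable under this axiom (Malhotra, Bizzaro, and Serafini 2025).

**Corollary 9.** *Consider two-variable theories with one acyclicity axiom and no built-in order. The identity problem is Ackermann-hard for signed theories. For signed theories, and for unweighted sentences with counting quantifiers, no algorithm computes $\lim_n\Pr_n(Q)$ with error less than $1/2$, even when the limit is promised to be 0 or 1.*

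*Proof.* An acyclic relation that relates every two distinct elements is a linear order. Replacing $<$ by such a relation multiplies all counts by $n!$. With counting quantifiers, successor is definable as the unique subrelation of the order in which every non-last element has exactly one outgoing edge and every non-first element has exactly one incoming edge (see Kuang et al. 2025). Now apply Theorems 4(a), 5(a) and 5(c). ∎

## 6 Related Work

The Skolem predicate and the notion of soundness are due to Van den Broeck, Meert, and Darwiche (2014). Svatoš et al. (2023) meet the identity problem when they remove duplicates from a database of counting sequences. They observe that it is computationally hard, and work with sufficient conditions.

The established lower bounds for WFOMC mostly concern the evaluation of a single count. Evaluation is $\#\mathrm P_1$-hard with three variables (Beame et al. 2015), and with two variables and two linear orders (Kuang et al. 2025). Our lower bounds hold where evaluation is polynomial.

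The closest logical result is by Charatonik and Witkowski (2016). They show that finite satisfiability for two-variable logic with counting quantifiers, one linear order and further binary predicates is equivalent to VASS reachability. For that logic, Ackermann-hardness of the identity problem already follows. Theorem 4 removes the counting quantifiers. Matching decrements to earlier increments, which we use only for Theorem 5(c), comes from this line of work and from Bojańczyk et al. (2011). Between relations were introduced by Krebs et al. (2016).

Grove, Halpern, and Koller (1996) prove undecidability results for asymptotic conditional probabilities in full first-order logic, where finite satisfiability is undecidable. Our results do not stem from satisfiability. In the sentences of Theorems 4, 5(a,b) and 6(b), the binary predicates $R_j$ can always be taken empty. Their satisfiability is thus a question of monadic second-order logic on finite words, which is decidable (Büchi 1960).

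Height-dependent weights on lattice paths, of which $2^p-1$ is an instance, are classical (Flajolet 1980). Making zero tests reliable by delay is used for stochastic chemical reaction networks by Soloveichik et al. (2008). Our construction realizes these ideas with two-variable weights, and bounds the error simultaneously for all domain sizes.

Finally, a theory whose weights involve only adjacent positions is a weighted automaton, and its counts satisfy a linear recurrence. The inequality problem is then the long-studied Positivity Problem (Ouaknine and Worrell 2014). Theorem 5 shows that weights on all pairs $x<y$ make it undecidable.

## 7 Conclusions

The cancellation behind Skolemization can simulate counter machines on ordered domains. For unweighted two-variable sentences with order and successor, inequalities between counts are undecidable and identities are Ackermann-hard, although each count is computable in polynomial time. Two between relations preserve liftability and make identities undecidable.

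Two questions remain open. We do not know whether identities on ordered domains are decidable without between relations. We also do not know whether limit probabilities can be approximated when both negative weights and counting quantifiers are excluded.

## Appendix

### A Proof of Theorem 4

Let the letters be the transitions of the VASS. Give them the control guards. For each counter $i$, add both guards with $b=0$, where $\mathrm{dec}_i$ consumes a token and $\mathrm{inc}_i$ produces one.

Each letter receives at most three binomial factors. Its expanded factor has at most eight summands, and $K=3$ suffices. The program therefore has polynomial size.

By Section 3.4 and Lemma 2, $W(u)$ is positive when $u$ is a path from $q_0$ to $q_f$ on which every counter stays nonnegative and ends at zero. Otherwise $W(u)=0$. Proposition 1 gives (a).

The count $Z_T$ equals that of a contradictory sentence exactly when no such run exists. By Proposition 3, this is also exactly when $\Delta^*\wedge\mathrm{Even}$ and $\Delta^*\wedge\neg\mathrm{Even}$ have the same counts. Since the class Ackermann is closed under complement, (b) follows. ∎

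### B Proof of Theorem 5

**Prepare the Machine.** Let each $\mathrm{zero}_i$ transition enter its own new state, called a *test state for $i$*. From there a single $\mathrm{nop}$ leads to the original target. Add a $\mathrm{nop}$ loop at $q_f$.

Every state has at most two outgoing transitions, so there are at most $2^m$ lax runs with $m$ transitions. If the machine does not halt, none of them is a run. If it halts, there is an $m_0$ such that a run with $m$ transitions exists for every $m\ge m_0$, obtained by repeating the final loop.

**Define the First Program.** Its letters are the transitions, together with one wait letter for each state. For the control guards, a wait letter counts as a loop at its state. Let $p_i(x)$ be the value of counter $i$ before $x$. Let $t(x)$ be the number of non-wait letters at positions up to and including $x$. Multiply the following factors:

- the control guards, on every letter;
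- $2^{1-p_i(x)}\,(2^{p_i(x)}-1)$, on every $\mathrm{dec}_i$;
- $16^{-t(x)}$, on every non-wait letter;
- $2^{-p_i(x)}$, on the wait letter of each test state for $i$.

A word has weight zero unless it consists of a lax run $\rho$ with waits inserted at the states that $\rho$ visits.

Suppose $\rho$ has $m$ transitions. The corresponding words of length $n$ are given by waiting times $g_0,\dots,g_m\ge0$ with sum $n-m$. Here $g_j$ is the number of waits after exactly $j$ transitions. If transition $j$ is $\mathrm{zero}_i$, let $e_j$ be the value of counter $i$ at that point. Otherwise let $e_j=0$, and also put $e_0=0$. Then $\rho$ is a run exactly when all $e_j$ are zero.

Let $\gamma(\rho)$ be the product of the decrement factors. Each of these lies in $[1,2)$. We use only the following two facts:

- **(P1)** $0<\gamma(\rho)\le2^m$.
- **(P2)** Appending the final loop does not change $\gamma(\rho)$.

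Put $D_m=16^{-m(m+1)/2}$. The total weight of the words of length $n$ is
$$A(n)=\sum_{m=1}^n D_m\sum_{|\rho|=m}\gamma(\rho)\,G(\rho,n),
\qquad
G(\rho,n)=\sum_{g_0+\dots+g_m=n-m}2^{-\sum_j e_jg_j}.$$

**Bound the Waiting Weight.** If $\rho$ is a run, then
$$G(\rho,n)=\binom nm. \tag{1}$$
Otherwise, fix $j$ with $e_j\ge1$. For $g_j=g$, the other $m$ waiting times can be chosen in $\binom{n-1-g}{m-1}$ ways. All the $e$'s are nonnegative, so
$$G(\rho,n)\le\sum_{g=0}^{n-m}2^{-g}\binom{n-1-g}{m-1}\le2\binom n{m-1}. \tag{2}$$

**Define the Second Program.** It has two letters. One is a wait letter with factor 1, and the other has factor $\frac12\cdot16^{-t(x)}$. Its total weight is
$$B(n)=\sum_{m=0}^nD_m\,2^{-m}\binom nm>0.$$
Let $\pi_n(m)=D_m2^{-m}\binom nm/B(n)$. This is a probability distribution on $m$. For fixed $m$ and $n>m$,
$$\pi_n(m)\le\frac{\pi_n(m)}{\pi_n(m+1)}=\frac{2\cdot16^{m+1}(m+1)}{n-m}\;\longrightarrow\;0
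\qquad(n\to\infty). \tag{3}$$
Thus the mass of $\pi_n$ leaves every finite set.

**Compare the Programs.** Suppose the machine does not halt. Then (2) applies to every lax run. Using (P1), the bound $2^m$ on the number of lax runs, and $D_{m+1}=16^{-(m+1)}D_m$, we get
$$A(n)\le\sum_{m=1}^n 2\cdot4^mD_m\binom n{m-1}\le\frac12\sum_{m=0}^n4^{-m}D_m\binom nm.$$
Hence
$$\frac{A(n)}{B(n)}\le\frac12\sum_m\pi_n(m)\,2^{-m}.$$
The right-hand side is at most $1/2$ for all $n$, and tends to 0 by (3).

Suppose instead that the machine halts. By (P2), its runs of all lengths $m\ge m_0$ have the same value $\gamma_0>0$ of $\gamma$. All terms of $A(n)$ are nonnegative, so (1) gives
$$\frac{A(n)}{B(n)}\ge\gamma_0\sum_{m\ge m_0}\pi_n(m)\,2^m.$$
This tends to infinity by (3).

**Proof of (a).** Apply Proposition 1 to the disjoint union of the two programs. Add the universal sentence stating that, for every $x$, the letter at $x$ belongs to the first program if and only if $Q$ holds. Then
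$$Z_{T\wedge Q}(n)=2^{Kn^2}A(n),\qquad Z_{T\wedge\neg Q}(n)=2^{Kn^2}B(n).$$
Therefore $\Pr_n(Q)=A(n)/(A(n)+B(n))$, and the comparison above gives (a).

**Proof of (b).** Apply Proposition 3 to this theory, and put
$$\Delta_1=\Delta^*\wedge(\mathrm{Even}\Leftrightarrow\neg Q),\qquad\Delta_2=\Delta^*\wedge(\mathrm{Even}\Leftrightarrow Q).$$
Then
$$\#\Delta_1(n)-\#\Delta_2(n)=2^{Kn^2}\big(B(n)-A(n)\big).$$
This is positive for all $n$ if the machine does not halt. It is negative for all large $n$ if the machine halts.

**Proof of (c).** We replace every binomial factor by a logical constraint.

In place of the control guards, use $\mathrm{Succ}$ to require that, when $Q$ holds, the letters form a path from $q_0$ to $q_f$.

In place of the factors $2^{p_i(x)}-1$, introduce a binary predicate $\mathrm{Match}$. It may relate only a $\mathrm{dec}_i$ to an earlier $\mathrm{inc}_i$ of the same counter. Every decrement must have exactly one partner, and every increment at most one. These conditions use two variables and counting quantifiers.

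Choose the partners from left to right. There is no valid interpretation of $\mathrm{Match}$ if a counter becomes negative. Otherwise, a decrement of counter $i$ at position $x$ has exactly $p_i(x)$ choices. Each decrement thus contributes $p_i(x)\,2^{1-p_i(x)}\in(0,1]$ to $\gamma(\rho)$. Properties (P1) and (P2) still hold, so the comparison is unchanged.

Every remaining factor is a single power of two with positive sign. The predicate $S$ of Proposition 1 is then always true and can be deleted, which leaves an unweighted sentence. ∎

### C Proof of Theorem 6

**Liftability.** We use the Skolemization theorem of Van den Broeck, Meert, and Darwiche (2014). It turns a two-variable theory into one of the form $\forall x\forall y\,\psi$, adding predicates of arity at most one. It preserves the count even when an arbitrary sentence over the original predicates is conjoined to both theories. We apply it with the built-in relations treated as ordinary predicates, and conjoin their definitions. It therefore suffices to handle $\forall x\forall y\,\psi$. We treat each assignment to the nullary predicates separately.

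A *cell* is an assignment to the non-built-in atoms that mention a single element. Once all cells are fixed, the remaining atoms split into independent groups, one for each pair $y<x$. The total weight of a group depends only on:

- the cells of $x$ and $y$;
- whether $x=y+1$;
- the set of $i$ for which $\mathrm{Bet}_i(x,y)$ holds.

We process the elements from left to right, as Tóth and Kuželka (2023) do. After $m$ elements, the state records the cell of $m$. For each cell $c$ and each $J\subseteq\{1,2\}$, it also records the number of elements $y<m$ with cell $c$ such that
$$J=\{i:\text{some }z\text{ with }y<z\le m\text{ satisfies }M_i\}.$$

The state and the cell of $m+1$ determine the weight of that element and of all its pairs with earlier elements. They also determine the next state: add the marks of $m+1$ to every $J$, and insert element $m$ with $J$ equal to those marks. For a fixed theory, there are polynomially many states and all accumulated weights have polynomially many bits. This proves (a).

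**Undecidability.** Take a Minsky machine, modified so that it empties both counters before it enters $q_f$. Let the letters be its transitions, with the control guards. Let $M_i$ hold at the $\mathrm{zero}_i$ letters. For each counter $i$, use both guards with $b=0$, but restrict their sums to those $y$ with $\neg\mathrm{Bet}_i(x,y)$.

The $\mathrm{zero}_i$ letters cut the word into blocks. For a position $x$ inside a block, the restricted sums range over that block and the marked positions that delimit it. The latter neither produce nor consume tokens. The guards for counter $i$ are thus the guards of Lemma 2, applied to each block separately.

Their product is positive exactly when counter $i$, started at zero, stays nonnegative and returns to zero in every block. Otherwise it is zero. Together with the control guards, this says that $W(u)>0$ if $u$ is a run, and $W(u)=0$ otherwise.

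By Proposition 1, we obtain a signed theory whose count vanishes for all $n$ exactly when the machine does not halt. Proposition 3 converts this into an identity between two unweighted counts, which proves (b). ∎
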